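# Exact recovery of forgotten tasks from the outputs of a neural network

Claude

*Autonomous unpublished manuscript*

## Abstract

A network trained on one task after another usually becomes unable to perform the earlier ones. In linear networks and kernel machines, once the same inputs have been fitted to new labels, the network function is independent of the old labels. Here we prove the opposite for nonlinear networks that learn features. For an infinitely wide two-layer tanh network in the mean-field regime, the final input-output function alone determines almost every training history: the number of tasks, their order, their inputs and all their labels. The number of tasks is unlimited, labels may be overwritten repeatedly, each task may be trained to convergence, and no weights are observed. For finite tanh networks of any depth, fine-tuned from a known state on $P$ known inputs, we give an explicit decoder for small label changes. It recovers up to $P/3$ successive labellings from $P(P+1)/2$ queries, asymptotically within a factor $3/2$ of the minimum. In these networks, catastrophic forgetting destroys performance on old tasks while leaving the tasks identifiable from behaviour.

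## 1 Introduction

When a person fails to recall something, the memory may be gone, or it may be present but inaccessible [2]. The same question arises for catastrophic forgetting in neural networks [3]. Its answer decides how much of a network's past is contained in its prior knowledge, and whether unwanted knowledge can be erased by training over it.

Braun, Dominé, Fitzgerald and Saxe [1] answered this question for two-layer linear networks with whitened inputs and balanced weights. Their exact solution converges to a function and a representational similarity that depend only on the current task. They also observed in simulations that tanh networks typically forget more, as measured by the loss on old tasks. This suggests that nonlinear networks retain no more of their past.

Here we show that they retain all of it, and that it can be recovered from their outputs. Suppose the same inputs are fitted exactly to $T$ different labellings in succession. The responses to these inputs then reveal only the last labelling. We prove that the responses to other inputs reveal all $T$, in order.

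### 1.1 Contributions

- We prove that the function computed by a mean-field tanh network determines almost every training history, of any length, without access to weights or training inputs (Section 3).
- We show that this fails in the lazy regime and for every polynomial activation (Section 4).
- We derive a matrix that steps backwards through the history of a finite network of any depth. It is computed from a number of queries that is independent of network size and optimal up to a constant (Section 5).
- We draw consequences for continual learning and unlearning (Section 6).

### 1.2 Related work

The solutions of [1] have been extended to a family of unbalanced initialisations [6]. When gradient fields commute, gradient flow reduces to mirror descent and its endpoint is independent of the path taken [7]. Dependence on history has been observed in more general models. Ger and Barak [8] numerically decode which of two tasks a low-rank recurrent network learned first, and find the robust trace in variables that do not affect its output. Mutlu [9] reports persistent history dependence in representations, and Sweeney [10] uses a Lie bracket to tell which of two update orders was used. Yu et al. [11] show that path dependence obstructs local unlearning. These works detect an effect of history, whereas we reconstruct the history.

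Reconstruction attacks recover a single training set from the weights [12], with guarantees for fixed features [13, 14]. The stationarity relation behind them can fail under feature learning [15]. The function of a finite tanh network generically determines its weights up to symmetry [16, 17], but extracting them takes at least as many queries as there are weights. Our query counts do not grow with width. To our knowledge, no earlier theorem recovers overwritten labels from outputs alone.

We use the mean-field limit of [18]. Viewing hidden units as systems driven by a common path comes from the theory of path signatures [19, 20] and their randomised versions [21]. Its uniqueness theorems need every iterated integral of the path, which we do not have. Section 5 starts from the Chen–Fliess expansion [22], whose coefficients form the neural tangent hierarchy [23]. Our decoder is related in spirit to path recovery from third-order signatures [24] and to subspace shift methods [25].

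## 2 Preliminaries and setting

Consider the two-layer network

$$\hat y(x)=\frac1{N_h}\sum_{h=1}^{N_h}a_h\tanh(w_h\cdot x)+b\cdot x,\qquad x\in\mathbb R^{N_i},\quad N_i\ge2. \tag{1}$$

The weights are initialised independently as $a_h\sim\mathrm{Unif}[-1,1]$ and $w_h\sim\mathcal N(0,\mathbf I)$, with $b=0$. Hidden units have learning rate $N_h$. The optional linear bypass $b$ has learning rate $\kappa\ge0$, and $\kappa=0$ gives the plain network.

A *task* is a finite set of at least two inputs with real labels. A *history* is a finite sequence of $T\ge1$ tasks. We write $x_1,\dots,x_P$ for the inputs that occur in it, $S_j\subseteq\{1,\dots,P\}$ for those in task $j$, and $y_j\in\mathbb R^{S_j}$ for their labels. Tasks may share any or all inputs. Task $j$ is trained by gradient flow on $\frac12\sum_{n\in S_j}(y_{j,n}-\hat y(x_n))^2$ for a time $\tau_j\in(0,\infty]$. The schedule $\tau_1,\tau_2,\dots$ is fixed in advance.

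During task $j$, the residual is $e_n=y_{j,n}-\hat y(x_n)$ for $n\in S_j$ and $e_n=0$ otherwise. The *accumulated residual* $Z=\int e\,dt$ is a path in $\mathbb R^P$ running through all tasks. Its value after task $j$ is $z_j$, with $z_0=0$. All weights are driven by this path:

$$da=\sum_n\tanh(w\cdot x_n)\,dZ_n,\qquad dw=a\sum_n\operatorname{sech}^2(w\cdot x_n)\,x_n\,dZ_n,\qquad b=\kappa\sum_nZ_nx_n. \tag{2}$$

In the *mean-field network*, the average in (1) is replaced by the expectation over the initial unit.

Replacing an input and all its labels by their negatives does not change training. We call histories *equivalent* if they differ only by such flips and by the numbering of the inputs. We make three assumptions.

**Assumption 2.1** *The inputs are linearly independent over the rationals, and no two are parallel or orthogonal.*

This holds for almost every choice of inputs, however large $P$ is compared with $N_i$.

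**Assumption 2.2** *The path $Z$ has finite length.*

This is automatic for finite training times. For $\tau_j=\infty$ it says that training converges with an integrable residual.

**Assumption 2.3** *For every task $j$ and every $n\in S_j$:*

*(a) $z_{j,n}\notin\{z_{0,n},\dots,z_{j-1,n}\}$;*

*(b) at the start of the task, $e_n\ne0$, and the vectors $e$ and $\dot e$ are linearly independent.*

## 3 Exact recovery of the training history

**Theorem 3.1** *Let two histories, possibly with different inputs and different numbers of tasks, each satisfy Assumptions 2.1–2.3. If they lead the mean-field network to the same function $\hat y$ on $\mathbb R^{N_i}$, then they are equivalent.*

The proof is in Appendix B. Thus a single map from functions to histories is correct on every history that satisfies the assumptions. The next result shows that Assumption 2.3 excludes only coincidences.

**Theorem 3.2** *Fix inputs satisfying Assumption 2.1 and sets $S_1,\dots,S_T$. The label sequences satisfying Assumption 2.2 form an open set containing $0$. Let $\Omega$ be its connected component containing $0$. Almost every element of $\Omega$ satisfies Assumption 2.3. Moreover, $\Omega$ is the entire label space in each of these cases:*

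*(i) all training times are finite;*

*(ii) the training times are arbitrary, $\kappa>0$, and the inputs within each task are linearly independent.*

**Corollary 3.3** *Fix the inputs and sets as above, a compact set $\mathcal C$ of label sequences satisfying Assumptions 2.2 and 2.3, and an accuracy $\gamma>0$. There are finitely many test inputs, a tolerance $\delta>0$ and a decoder, all independent of $N_h$, with the following property. For every true sequence in $\mathcal C$, given the final outputs of network (1) at the test inputs to within $\delta$, the decoder returns all labels to within $\gamma$, with probability tending to one as $N_h\to\infty$.*

Both are proved in Appendix A.

The main obstacle in Theorem 3.1 is that the function averages over hidden units. It shows one weighted marginal of their final distribution, and does not say which unit came from where. We undo this average using the Gaussian initialisation. For nearly saturated units, the displacement depends exponentially on the initial weight, while Gaussian reweighting contributes polynomial factors. The two dependences can be separated. This yields first the inputs, then the weighted law of the displacements, and from it all the integrals $\int Z_m^k\,dZ_n$. These integrals define measures on the line whose jumps reveal the tasks one at a time.

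## 4 Rich and lazy learning regimes

Theorem 3.1 needs feature learning. In the lazy regime [4, 5], the kernel $K$ is constant and the function is $\sum_nz_{T,n}K(x,x_n)$. For given inputs it contains $P$ numbers, however long the history is. If the last task uses all inputs and is trained to convergence with an invertible kernel matrix $\mathbf K$, then $z_T=\mathbf K^{-1}y_T$ and no earlier label has any effect.

It also needs a non-polynomial activation. With a linear or polynomial activation, the function lies in a finite-dimensional space that is independent of width. Once the number of labels exceeds that dimension, the constant rank theorem gives an open set foliated by continuous families of histories with identical functions. Whatever the weights of such a network retain, its outputs cannot identify almost every long history.

## 5 Rewinding the history of a finite deep network

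We now give an explicit reconstruction at finite width. Let

$$\hat y(x;\theta)=\mathbf W_L\tanh(\mathbf W_{L-1}\cdots\tanh(\mathbf W_1x))$$

have scalar output, any depth $L\ge2$, and at least $P$ units in its first hidden layer. The other hidden widths are arbitrary. Starting from known weights $\theta_0$, we train by gradient flow to convergence on each of $T$ tasks. All tasks use the same known, linearly independent inputs $x_1,\dots,x_P$. Task $j$ has labels $\hat y(x_n;\theta_0)+\eta\,y_{j,n}$. The numbers $T$ and $\eta$ are known, and $\mathbf Y=(y_1,\dots,y_T)$ is unknown.

Let $V_n=\nabla_\theta\hat y(x_n;\theta)$, regarded as a vector field that acts on functions of $\theta$ by differentiation. Let $\mathbf K=(V_m\cdot V_n)$ be the kernel at $\theta_0$. Write $z=z_T$, and let $\mathbf A$ be the antisymmetric part of $\int Z\,dZ^\top$. The output at a test input changes by

$$\sum_nz_n\,V_n\hat y+\sum_{m<n}A_{mn}\,[V_m,V_n]\hat y+\frac12\sum_{m,n}z_mz_n\,V_mV_n\hat y+O(\eta^3), \tag{3}$$

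with all derivatives taken at $\theta_0$. The decoder queries the final network at $P(P+1)/2$ test inputs and proceeds as follows.

1. Solve (3) for $(z,\mathbf A)$ without the quadratic term. Insert the resulting $z$ into that term and solve again. Divide $z$ by $\eta$ and $\mathbf A$ by $\eta^2$.
2. Form $\mathbf C=\mathbf A+\frac12zz^\top$ and $\mathbf H=\mathbf{KC}+\mathbf{CK}$. Let $\mathcal U$ be the column space of $[\mathbf H,z]$, and let $\mathcal D=\mathcal U\cap\mathbf K^{-1}\mathcal U$.
3. Write $\mathbf H=\mathbf K\mathbf B_1+\mathbf B_0\mathbf K$, with the columns of $\mathbf B_0$ and $\mathbf B_1$ in $\mathcal D$. With $+$ denoting the pseudoinverse, return

$$y_j=\mathbf K\,\mathbf R^{T-j}z,\qquad \mathbf R=\mathbf B_0\mathbf B_1^{+}. \tag{4}$$

Subspaces and pseudoinverses are computed by truncated singular value decompositions, as specified in Appendix C.

**Theorem 5.1** *Let $3T\le P$. For almost every $\theta_0$ and almost every choice of $P(P+1)/2$ test inputs, the following hold.*

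*(i) For almost every $\mathbf Y$, the decoder returns $\mathbf Y+O(\eta)$ as $\eta\to0$.*

*(ii) Set $\eta=1$. Consider the sequences $\mathbf Y$ for which every task converges to a zero-loss point with positive definite kernel, and let $\Omega$ be the connected component of this set containing $0$. For almost every $\mathbf Y\in\Omega$, the Jacobian of the test outputs with respect to $\mathbf Y$ has full rank $PT$. In particular, the outputs determine $\mathbf Y$ exactly among nearby sequences.*

The proof is in Appendix C. Each multiplication by $\mathbf R$ moves one task into the past. Every overwritten task, however old, enters the outputs at the same order $\eta^2$.

Rank $PT$ is impossible with fewer than $PT$ queries or $PT$ weights. For $T=\lfloor P/3\rfloor$, our query count is therefore within a factor $3/2+o(1)$ of optimal. The smallest network covered has $P^2+P$ weights, within a factor $3+o(1)$ of optimal.

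## 6 Applications

Throughout this section we use the mean-field network, with inputs satisfying Assumption 2.1 and labels that have a joint density on the set $\Omega$ of Theorem 3.2.

**Continual learning** The loss on an old task does not measure how much of that task the network retains. Almost surely, the entire old training set is a function of the current network's behaviour, whatever that loss is. With exact access to the function, a replay buffer would supply no additional information.

**Unlearning by relabelling** One way to remove an example is to train on it with a fresh random label. Almost surely, after any finite number of such rounds, the function still determines the example and its original label, up to their joint sign. It also differs from the function produced by every history that satisfies our assumptions and omits the example and its negative. Withholding the weights changes neither conclusion.

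## 7 Discussion

We have shown that a wide tanh network in the rich regime records its whole training history in the function it computes, and that finite deep networks allow an explicit reconstruction at nearly optimal size. The complete erasure found in [1] does not extend to these networks.

The results have limits. Theorem 3.1 concerns identifiability. Its proof uses Gaussian tails, and the width and precision required in Corollary 3.3 may be very large. It assumes a known schedule. Exactly repeated tasks and discrete labels form null sets, so they are covered only when Assumption 2.3 holds for them. The explicit decoder needs known inputs, known initial weights and small label changes, and we do not bound its condition number. All results concern gradient flow in bias-free tanh networks with one output. Quantitative versions for stochastic training, and for ReLU networks, remain open.

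## A Appendix: Analytic dependence and genericity

### A.1 The state equation

The mean-field state is $q=(\xi,Z)$. Here $\xi$ gives the displacement of a unit as a bounded continuous function of its initial value in $[-1,1]\times\mathbb R^{N_i}$, and carries the supremum norm. Let $f_n(q)$ be the output at $x_n$. Equation (2) has the form $dq=\sum_nV_n(q)\,dZ_n$. On a task $(S,y)$,

$$\dot q=\sum_{n\in S}e_nV_n(q),\qquad e=y-f_S(q),\qquad\dot e=-\mathbf K_S(q)\,e, \tag{5}$$

where $\mathbf K_S$ is the $S\times S$ block of

$$K_{mn}=\mathbb E[\tanh(w\cdot x_m)\tanh(w\cdot x_n)]+G_{mn}\big(\kappa+\mathbb E[a^2\operatorname{sech}^2(w\cdot x_m)\operatorname{sech}^2(w\cdot x_n)]\big) \tag{6}$$

and $G_{mn}=x_m\cdot x_n$. Both summands are positive semidefinite matrices.

Since tanh is bounded and holomorphic on a strip, $f_n$ and $V_n$ extend to bounded holomorphic maps on a complex ball around any real state. Solutions of (5) are therefore analytic in time, initial state and labels, and extend to small negative times.

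Along a path of finite length, (2) bounds $|a|$ and then the displacement of $w$, uniformly over units. As $\|e\|$ does not increase during a task, solutions exist for all positive times. Under Assumption 2.2, an infinitely long task has a limiting state, and its residual there is zero.

The kernel is positive definite at every state reached along a path of finite length. Indeed, (2) can be solved backwards, so it moves units by a homeomorphism. The support of the law of $w$ therefore has interior points. The analytic functions $w\mapsto\tanh(w\cdot x_n)$ are linearly independent. To see this, restrict a linear relation to a line $w=tv$ on which the $|v\cdot x_n|$ are distinct and nonzero, and consider the complex pole nearest to zero. Hence the first summand of (6) is positive definite.

**Lemma A.1** *Let $q^*$ be a real state with $\mathbf K_S(q^*)\succeq2\mu\mathbf I$, where $\mu>0$. For complex $(q(0),y)$ sufficiently near $(q^*,f_S(q^*))$, the solution of (5) exists for all $t\ge0$ and satisfies*

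$$\|e(t)\|\le e^{-\mu t}\|e(0)\|,\qquad\|q(t)-q(0)\|\le C\|e(0)\|.$$

*It converges uniformly to a limit that is holomorphic in $(q(0),y)$.*

*Proof.* Choose a complex ball around $q^*$ on which the $V_n$ are bounded and $\|\mathbf K_S(q)-\mathbf K_S(q^*)\|\le\mu$. While the solution is in this ball, $\frac d{dt}\|e\|^2\le-2\mu\|e\|^2$. This gives both bounds. The second prevents exit when the initial data are close enough. Convergence is uniform, and uniform limits of holomorphic maps are holomorphic. □

The same proof applies to any finite analytic network, with $q=\theta$.

### A.2 Proof of Theorem 3.2

For a convergent task, run the flow to a large finite time and then apply Lemma A.1. By induction over tasks, Assumption 2.2 defines an open set on which all end states are analytic in the labels. This set contains $0$, since the initial function is zero. It is the whole space in case (i). It is also the whole space in case (ii), because $\mathbf K_S\succeq\kappa\mathbf G_S\succ0$ at all times.

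Each of the finitely many conditions in Assumption 2.3 is the non-vanishing of an analytic function on the connected set $\Omega$. It suffices to show that none of these functions is identically zero.

Set all labels before task $j$ to zero, so that $z_0=\dots=z_{j-1}=0$. Let $\mathbf K$ be the initial kernel on $S_j$. At $y_j=0$, the derivative of the $S_j$-components of $z_j$ with respect to $y_j$ is $\mathbf K^{-1}(\mathbf I-e^{-\mathbf K\tau_j})$. This matrix is invertible, which settles (a).

At the start of the task, $e=y_j$ and $\dot e=-\mathbf Ky_j$. So (b) holds for some small $y_j$ unless $\mathbf K$ is scalar. But for $m\ne n$, both summands of (6) initially have the sign of $G_{mn}\neq0$. For the first summand, this is because $\mathbb E[\tanh(w\cdot x_n)\mid w\cdot x_m=u]$ has the sign of $G_{mn}u$. Thus $\mathbf K$ is not scalar. □

### A.3 Proof of Corollary 3.3

Draw the units from one infinite independent sequence. The finite network obeys (5) with the same $V_n$ and with sample averages in $f$ and $\mathbf K$. These averages are Lipschitz on bounded sets of states, with constants independent of the sample. They converge almost surely at each state, and hence uniformly on the compact closure of the mean-field trajectory.

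Grönwall's inequality gives convergence of the states over finite times. For an infinitely long task, the bounds of Lemma A.1 hold near its limit with common constants for all large $N_h$. The motion after a large finite time is therefore uniformly small. By induction over tasks, the final output at each test input converges almost surely to its mean-field value.

The pairs in $\mathcal C$ at distance at least $\gamma$ form a compact set. By Theorem 3.1, each pair is separated by some test input. By continuity and compactness, finitely many test inputs separate all these pairs by at least $5\delta$ in maximum norm, for some $\delta>0$.

The decoder returns any element of $\mathcal C$ whose mean-field outputs are within $2\delta$ of the observations. With probability tending to one, the true sequence qualifies. Any qualifying sequence then has outputs within $4\delta$ of those of the true sequence, so it is within $\gamma$ of it. □

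## B Appendix: Proof of Theorem 3.1

Primes refer to the second history. We write $z$ for the endpoint of $Z$. Every $z_n$ is nonzero, by Assumption 2.3(a) applied to the last task containing $x_n$.

### B.1 From the function to a Laplace transform

Let $(a,w)$ be the final value of a random unit. Both $a$ and the displacement of $w$ are bounded. The function $\hat y$ is the sum of a linear function and the bounded function $\mathbb E[a\tanh(w\cdot x)]$, so it determines the latter.

All odd derivatives of tanh at zero are nonzero. Differentiating at $x=0$ therefore determines $\mathbb E[a(w\cdot x)^k]$ for odd $k$. For even $k$ these moments vanish, because the initial law and (2) are invariant under $(a,w)\mapsto(-a,-w)$. Since $w$ has Gaussian tails, the two histories have the same transform

$$\Lambda(\zeta)=\mathbb E[a\,e^{\zeta\cdot w}].$$

### B.2 Undoing the average over hidden units

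Call $v\in\mathbb R^{N_i}$ *generic* if it is not orthogonal to any nonzero vector that is an integer combination of the inputs of the two histories. Almost every $v$ is generic. Given such a $v$, flip inputs so that all have positive inner product with $v$.

For a unit starting at $(\alpha,w_0)$, put $\epsilon_n=e^{-2w_0\cdot x_n}$. The solution of (2) is given by $w=w_0+\sum_n\epsilon_nD_nx_n$, where

$$da=\sum_n\frac{1-\epsilon_nU_n}{1+\epsilon_nU_n}\,dZ_n,\qquad dD_n=\frac{4aU_n}{(1+\epsilon_nU_n)^2}\,dZ_n,\qquad U_n=\exp\Big(-2\sum_lG_{nl}\epsilon_lD_l\Big), \tag{7}$$

with initial values $a=\alpha$ and $D=0$.

Now hold $Z$ fixed and regard $\epsilon\in\mathbb C^P$ as a free parameter. At $\epsilon=0$, the system is linear and has a bounded solution along the whole path. By analytic dependence on parameters, there is $r_0>0$ such that the terminal values $a(\alpha,\epsilon)$ and $D(\alpha,\epsilon)$ are holomorphic and bounded for $\|\epsilon\|_\infty\le r_0$ and $\alpha$ near $[-1,1]$. Define

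$$M(\zeta,\epsilon)=\frac12\int_{-1}^1a(\alpha,\epsilon)\exp\Big(\sum_n\epsilon_nD_n(\alpha,\epsilon)\,\zeta\cdot x_n\Big)d\alpha=\sum_{\nu\in\mathbb N^P}M_\nu(\zeta)\,\epsilon^\nu. \tag{8}$$

Each $M_\nu$ is a polynomial. If $\nu$ is the $n$th unit vector, differentiating the first equation of (7) gives

$$M_\nu(0)=-2z_n\ne0. \tag{9}$$

**Lemma B.1** *Up to equivalence, the histories have the same inputs. Once these are identified, $z=z'$ and $M=M'$ for the signs chosen by every generic $v$.*

*Proof.* Shifting the mean of the Gaussian gives

$$e^{-r^2\|v\|^2/2}\Lambda(rv)=\mathbb E\big[a\,e^{rv\cdot(w-w_0)}\big],$$

where on the right $w_0=rv+g$ with $g$ standard normal, and $Z$ is unchanged. The integrand is at most $Ce^{Cr}$ in absolute value.

Let $\beta=\min_nv\cdot x_n$ and $c=\beta/(2\max_n\|x_n\|)$. As $r\to\infty$, the event $\|g\|>cr$ contributes $O(e^{-c_1r^2})$ for some $c_1>0$. On its complement, $\|\epsilon\|_\infty\le e^{-\beta r}$, and for large $r$ the average over $\alpha$ equals $M(rv,\epsilon)$.

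On the polydisc of radius $r_0/r$, the function $M(rv,\cdot)$ is bounded uniformly in $r\ge1$. By Cauchy's estimates, its terms of total degree at least $J$ contribute $O(r^Je^{-J\beta r})$ when $\|\epsilon\|_\infty\le e^{-\beta r}$.

Put $x_\nu=\sum_n\nu_nx_n$. Then $\mathbb E\epsilon^\nu=e^{2\|x_\nu\|^2}e^{-2rv\cdot x_\nu}$. Restricting this expectation to $\|g\|\le cr$ changes it by less than any exponential in $r$. Hence, for every $J$,

$$e^{-r^2\|v\|^2/2}\Lambda(rv)=\sum_{|\nu|<J}e^{2\|x_\nu\|^2}M_\nu(rv)\,e^{-2rv\cdot x_\nu}+O(r^Je^{-J\beta r}). \tag{10}$$

By Assumption 2.1 and genericity, the numbers $v\cdot x_\nu$ are distinct. Only finitely many lie below any bound. An expansion of this form, with polynomial coefficients, is unique: in the difference of two such expansions, the slowest exponential with a nonzero coefficient would dominate all other terms and, for large $J$, the remainder.

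Thus $\Lambda$ determines the set $\mathcal E$ of positive numbers $v\cdot x_\nu$ for which $r\mapsto M_\nu(rv)$ is nonzero. By (9), $\mathcal E$ contains every $v\cdot x_n$. It lies in the additive semigroup that they freely generate. They are therefore exactly the elements of $\mathcal E$ that are not sums of two or more elements of $\mathcal E$. So $\{v\cdot x_n\}=\{v\cdot x_n'\}$, and genericity gives $\{x_n\}=\{x'_n\}$.

Identify the inputs, and from now on flip them in both histories together. Equation (10) gives $M_\nu(v)=M'_\nu(v)$ for every generic $v$. Each choice of signs arises from an open cone of vectors $v$, so the polynomials agree identically. Finally, (9) gives $z=z'$. □

### B.3 Integrals of the accumulated residual

**Lemma B.2** *For every $m$ and every continuous $F:\mathbb R\to\mathbb R$,*

$$\int F(Z_m)\,Z\,dZ_m=\int F(Z'_m)\,Z'\,dZ'_m. \tag{11}$$

*Proof.* Fix $n\ne m$. Since $x_m$ and $x_n$ are neither parallel nor orthogonal, we can choose a generic $v$ for which, after flipping, $\rho=G_{mn}/G_{mm}>0$.

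In (8), take $\epsilon_m$ and $\epsilon_n$ small and positive, and set the other components to zero. As $\zeta$ varies, $(\epsilon_m\zeta\cdot x_m,\epsilon_n\zeta\cdot x_n)$ ranges over $\mathbb R^2$. Hence

$$\int_{-1}^1a\,e^{p_1D_m+p_2D_n}\,d\alpha$$

is the same for both histories, for all $p_1,p_2$. Let $\epsilon_n\to0$ with $p_1,p_2$ fixed, and write $\sigma=\epsilon_m$. By uniqueness of Laplace transforms, the image of the signed measure $a\,d\alpha$ under $\alpha\mapsto(D_m,D_n)$ is the same for both histories.

At $\sigma=0$, we have $\partial_\alpha a=1$ and $\partial_\alpha D_m=4z_m\ne0$. For small $\sigma$, the map is therefore injective and $a$ vanishes at most once. The support of the image measure is then the whole curve $\{(D_m,D_n):|\alpha|\le1\}$. So these curves coincide for the two histories.

We next continue the curves analytically. Set $\bar a=\sigma a$, $\bar D=\sigma D$ and $\lambda=\sigma\alpha$. System (7) gives

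$$d\bar a=\sigma\Big[\frac{1-\sigma U_m}{1+\sigma U_m}dZ_m+\sum_{l\ne m}dZ_l\Big],\qquad d\bar D_m=\frac{4\bar aU_m\,dZ_m}{(1+\sigma U_m)^2},\qquad d\bar D_n=4\bar aU_n\,dZ_n, \tag{12}$$

where $U_l=e^{-2G_{lm}\bar D_m}$ and the initial value is $(\lambda,0,0)$.

The terminal values are analytic in $(\lambda,\sigma)$ on a full neighbourhood of the origin. At the origin they vanish and $\partial_\lambda\bar D_m=4z_m\neq0$. Thus $(\lambda,\sigma)\mapsto(\bar D_m,\sigma)$ is a local analytic diffeomorphism, and

$$\bar D_n=\Gamma(\bar D_m,\sigma)$$

for a function $\Gamma$ analytic near the origin. Define $\Gamma'$ likewise, on a common disc. Equality of the curves gives $\Gamma=\Gamma'$ on the image of the wedge $|\lambda|<\sigma$, for small $\sigma$. This image is open and nonempty, so $\Gamma=\Gamma'$ on the disc.

At $\sigma=0$, system (12) has the explicit solution $\bar a=\lambda$ and $e^{2G_{mm}\bar D_m}=1+8G_{mm}\lambda Z_m$ along the path. At the endpoint,

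$$\bar D_n=4\lambda\int(1+8G_{mm}\lambda Z_m)^{-\rho}\,dZ_n.$$

The terminal value of $\bar D_m$ depends on the path only through $z_m=z'_m$. So $\Gamma=\Gamma'$ shows that this integral agrees for the two histories for all small $\lambda$. Since $\binom{-\rho}{k}\ne0$ for every $k\ge0$, all the integrals $\int Z_m^k\,dZ_n$ agree. Undoing the flips preserves these equalities.

Integration by parts gives

$$(k+1)\int Z_m^kZ_n\,dZ_m=z_m^{k+1}z_n-\int Z_m^{k+1}\,dZ_n.$$

For $n=m$, the left side depends only on $z_m$. This proves (11) for polynomials, and uniform approximation proves it for continuous $F$. □

### B.4 Reading the tasks in order

Suppose that the histories agree on their first $j-1$ tasks, where $j\geq1$, and that one of them, say the first, has a $j$th task. We show that the other has the same $j$th task. Induction then proves the theorem.

Choose $m\in S_j$ and put $c=z_{j-1,m}$. Define a vector-valued measure $h$ on $\mathbb R$ by

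$$\int F\,dh=\int_{\text{tasks }j,\,j+1,\dots}F(Z_m)\,Z\,dZ_m.$$

Subtracting the common initial part from (11) gives $h=h'$.

**The density near $c$.** The following applies to either history. Tasks that do not contain $x_m$ contribute nothing. On each remaining task that contains $x_m$, the function $Z_m$ is analytic in time. By Assumption 2.3(a), it is nonconstant and does not end at $c$. Only the first such task starts at $c$. These tasks therefore meet the level $c$ at finitely many times, even if they last forever. Outside neighbourhoods of those times, they stay a positive distance from $c$.

Near each such time there is an increasing analytic time coordinate $u$ with $Z_m-c=\pm u^k$ for some $k\ge1$. Its contribution to the density of $h$ at $c+s$ is

$$\sum_{u:\ \pm u^k=s}\operatorname{sgn}\Big(\frac{dZ_m}{du}\Big)Z(u). \tag{13}$$

On each side of $c$, the density is thus a convergent series in fractional powers of $|s|$. Keep only the integer powers, and write the results as power series $h_+(s)$ and $h_-(s)$ in $s$. The *jump* $h_+-h_-$ depends only on the measure.

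**Interior times contribute no jump.** In the Taylor series of $Z(u)$, powers of $u$ that are not multiples of $k$ give non-integer powers of $|s|$. The other terms sum to a single power series in $s$. In (13), this series is multiplied by the signed number of roots. At an interior time that number is the same on both sides of $c$: it is zero for even $k$, and the same value $\pm1$ for odd $k$.

**The starting time contributes the path.** At the start of the first remaining task that contains $x_m$, we have $k=1$ by Assumption 2.3(b). Let $\Phi(s)$ be the Taylor series of $Z$ there, as a function of $s=Z_m-c$. If $Z_m$ increases, the contribution is $\Phi$ on $s>0$. If it decreases, the contribution is $-\Phi$ on $s<0$. In both cases the jump is $\Phi$.

**The tasks agree.** The jump of $h$ is therefore the series $\Phi$ at the start of task $j$. It is nonzero, since its $m$th component is $c+s$. Hence the second history has a first task $l\ge j$ containing $x_m$, with the same series. Constant terms give $z'_{l-1}=z_{j-1}=z'_{j-1}$. By Assumption 2.3(a), $l=j$. By Assumption 2.3(b), the support of $\frac{d\Phi}{ds}(0)$ equals both $S_j$ and $S'_j$.

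Extend both $j$th trajectories to small negative times and parametrise them by $s$. Both solve

$$\frac{dq}{ds}=\sum_nV_n(q)\frac{d\Phi_n}{ds}$$

from the same state, so they have the same outputs at each small $s$. Both residuals are nonzero multiples of $d\Phi/ds$, and their difference is the constant $y_j-y'_j$. If this constant were nonzero, $e$ would stay on the line that it spans. Then $e$ and $\dot e$ would be dependent, contradicting Assumption 2.3(b). Hence $y_j=y'_j$. □

## C Appendix: Proof of Theorem 5.1

### C.1 The queries are informative

**Lemma C.1** *For almost every $\theta_0$ and almost every choice of test inputs, $\mathbf K$ is positive definite with distinct eigenvalues, and the square matrix obtained by evaluating the functions $V_n\hat y$ and $[V_m,V_n]\hat y$, $m<n$, at the test inputs is invertible.*

*Proof.* Each property is the non-vanishing of an analytic function, so one example of each suffices.

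Keep $P$ units in the first hidden layer and one in each later hidden layer, and set all other weights to zero. Restrict the rows of $\mathbf W_1$, and the test inputs, to the span of the training inputs. Since $\tanh0=0$, the fields $V_n$ are tangent to this parameter subspace. We may therefore assume that $N_i=P$, that $\mathbf W_1=\delta\mathbf W$ is square, that $\mathbf W_2=\delta a^\top$, and that any later weights are scalars $c_3,\dots,c_L$.

As $\delta\to0$, the function $\delta^{-2}\hat y$ converges locally with all derivatives to $(\prod_lc_l)\,a^\top\mathbf Wx$. In the coordinates $(\mathbf W,a,c)$, the field $V_n$ converges likewise to

$$\Big(\prod_lc_l\Big)\,(ax_n^\top,\ \mathbf Wx_n,\ 0).$$

Set all $c_l=1$. Then $\delta^{-2}\mathbf K\to\mathbf X^\top(\mathbf W^\top\mathbf W+\|a\|^2\mathbf I)\mathbf X$, where $\mathbf X$ has columns $x_n$. With $a=0$, this limit can be any positive definite matrix, which proves the first property.

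For the second, take $\mathbf W=\mathbf I$ and $a=(1,\dots,1)^\top$. The limiting $\mathbf W$-components of the fields and their brackets are $ax_n^\top$ and $x_mx_n^\top-x_nx_m^\top$. These matrices are linearly independent, because an antisymmetric matrix of rank at most one is zero. Fix $\delta>0$ small enough that the actual $\mathbf W$-components remain independent.

It now suffices to show that a parameter direction along which the derivative of $\hat y(x)$ vanishes for every $x$ has zero $\mathbf W$-component. Call that component $\mathbf E$. Put $t=\tanh(\delta x)\in(-1,1)^P$. Then $\hat y=g(\delta a\cdot t)$, where $g$ is analytic on $\mathbb R$ with positive derivative. The contributions of changes in $a$ and $c$ are analytic in $t$ on all of $\mathbb R^P$. After division by the derivative of $g$, it follows that

$$\sum_k\Big[\sum_l(1-t_l^2)E_{lk}\Big]\operatorname{artanh}t_k$$

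extends analytically to $\mathbb R^P$.

Fix all coordinates except $t_k$. A nonzero polynomial times $\operatorname{artanh}t_k$ is not analytic at $t_k=1$, so the $k$th bracket vanishes identically. Hence $\mathbf E=0$.

The $P(P+1)/2$ functions in the lemma are therefore linearly independent. Some choice of equally many test inputs then gives an invertible evaluation matrix. □

### C.2 Expansion of the outputs

Apply Lemma A.1 near $\theta_0$ to each task. For small $\eta$, every task converges, $Z$ has length $O(\eta)$, and the kernel stays within $O(\eta)$ of $\mathbf K$.

Along training, $d\phi=\sum_n(V_n\phi)\,dZ_n$ for every smooth function $\phi(\theta)$. Iterating this identity shows that $\hat y(x)$ changes by

$$\sum_nz_nV_n\hat y+\sum_{m,n}\Big(\int Z_m\,dZ_n\Big)V_mV_n\hat y+O(\eta^3).$$

The symmetric part of $\int Z\,dZ^\top$ is $\frac12zz^\top$, which gives (3). By Lemma C.1, the first solve in step 1 finds $z$ to within $O(\eta^2)$. The second finds $(z,\mathbf A)$ to within $O(\eta^3)$.

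Put $u_0=0$, $u_j=\mathbf K^{-1}y_j$ and $\Delta_j=u_j-u_{j-1}$. Task $j$ starts with residual $\eta\mathbf K\Delta_j$. By variation of constants in (5), its residual differs from $\eta e^{-\mathbf Kt}\mathbf K\Delta_j$ by $O(\eta^2)$ in $L^1(0,\infty)$. So $Z/\eta$ is within $O(\eta)$, in total variation, of the path $Z^0$ given on task $j$ by

$$Z^0(t)=u_j-e^{-\mathbf Kt}\Delta_j.$$

Consequently, the rescaled pair $(z,\mathbf C)$ used in step 2 is within $O(\eta)$ of $\big(u_T,\int Z^0\,dZ^{0\top}\big)$.

### C.3 The rewinding matrix

We first run steps 2 and 3 on these limiting data. Task $j$ contributes $u_j\Delta_j^\top-\mathbf N_j\mathbf K$ to $\mathbf C$, where

$$\mathbf N_j=\int_0^\infty e^{-\mathbf Kt}\Delta_j\Delta_j^\top e^{-\mathbf Kt}dt,\qquad\mathbf K\mathbf N_j+\mathbf N_j\mathbf K=\Delta_j\Delta_j^\top.$$

Therefore

$$\mathbf H=\mathbf K\sum_ju_j\Delta_j^\top+\sum_ju_{j-1}\Delta_j^\top\mathbf K. \tag{14}$$

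For almost every $\mathbf Y$, the $3T$ vectors $u_j,\mathbf Ku_j,\mathbf K^2u_j$ are independent. Indeed, this is the non-vanishing of a polynomial in $\mathbf Y$. By the Vandermonde determinant, it holds when the $u_j$ are sums of disjoint triples of eigenvectors of $\mathbf K$. Fix such a generic $\mathbf Y$, and let $\mathcal D_0$ be the span of the $u_j$.

The $2T$ vectors $\Delta_j,\mathbf K\Delta_j$ are independent. By (14), the column space of $\mathbf H$ is therefore spanned by $\mathbf Ku_1,\dots,\mathbf Ku_T,u_1,\dots,u_{T-1}$. Adding $z=u_T$ gives $\mathcal U=\mathcal D_0\oplus\mathbf K\mathcal D_0$. Since $\mathcal D_0+\mathbf K\mathcal D_0+\mathbf K^2\mathcal D_0$ is a direct sum, $\mathcal D=\mathcal U\cap\mathbf K^{-1}\mathcal U=\mathcal D_0$.

The decomposition in step 3 is unique because $\mathcal D\cap\mathbf K\mathcal D=0$. Hence

$$\mathbf B_1=\sum_ju_j\Delta_j^\top,\qquad\mathbf B_0=\sum_ju_{j-1}\Delta_j^\top.$$

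The vector $p=\mathbf B_1^+u_j$ satisfies $\mathbf B_1p=u_j$. So $\Delta_l^\top p$ is $1$ for $l=j$ and $0$ otherwise. Thus $\mathbf Ru_j=\mathbf B_0p=u_{j-1}$, which proves (4) for the limiting data.

For perturbed data, the decoder is defined as follows.

- $\mathcal U$ is the leading $2T$-dimensional left singular subspace of $[\mathbf H,z]$.
- $\mathcal D$ is spanned by the $T$ least right singular directions of $(\mathbf I-\mathbf\Pi)\mathbf K$ restricted to $\mathcal U$, where $\mathbf\Pi$ is the orthogonal projection onto $\mathcal U$.
- Step 3 is solved by least squares, and the pseudoinverse is truncated at rank $T$.

At the limiting data, each truncation separates nonzero from zero singular values, and $\mathcal D\cap\mathbf K\mathcal D=0$. The decoder is therefore smooth near those data. An input error $O(\eta)$ gives an output error $O(\eta)$, proving (i).

### C.4 Labels of arbitrary size

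As in Section A.2, the set $\Omega$ is open and the test outputs are analytic on it. Before rescaling, the two results of step 1 are analytic in $(\eta,\mathbf Y)$ near $\eta=0$. By Section C.2 they are $O(\eta)$ and $O(\eta^2)$ respectively, for every $\mathbf Y$. After rescaling, they therefore extend analytically to $\eta=0$.

At $\eta=0$ and generic $\mathbf Y$, Section C.3 provides a smooth local left inverse. The derivative with respect to $\mathbf Y$ is thus injective there, and remains injective for small $\eta>0$. Step 1 depends on $\mathbf Y$ only through the test outputs, so their Jacobian has rank $PT$ at the point $\eta\mathbf Y\in\Omega$.

One of its maximal minors is therefore a nonzero analytic function on the connected set $\Omega$, and vanishes only on a null set. This proves (ii). □
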